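# The Exact Sample Complexity of Learning Tree Ising Models in Hellinger Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis and Pan proved that the Chow-Liu algorithm properly learns every $n$-variable tree-structured Ising model to total variation distance $\epsilon$ from $O(n\ln n/\epsilon^2)$ samples. This is optimal up to a constant factor, whose value they investigated experimentally. We give a polynomial-time proper learner that needs only $(\frac12+\delta)\,n\ln n/\epsilon^2$ samples, for any fixed $\delta>0$ and large $n$. The guarantee holds in both total variation and Hellinger distance, over every fixed alphabet, with no assumptions on the model.

In Hellinger distance the constant $\frac12$ is optimal, even among improper and inefficient learners. The constant of Chow-Liu is exactly twice as large. In total variation, $\frac12$ is the best constant valid for all fixed alphabets, and for the binary alphabet no learner does better than $1/e$.

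Our algorithm adds greedily chosen node bonuses to the Chow-Liu weights. We show that these confine its output to a family of $e^{\delta n\ln n}$ trees determined by the true tree alone.

## 1 Introduction

Tree-structured Bayesian networks (Bayesnets) are a basic family of high-dimensional distributions with compact descriptions and fast exact inference. Over a binary alphabet they are the tree-structured Ising models. The standard way to fit one is the Chow-Liu algorithm [CL68], which takes a maximum spanning tree of the empirical mutual informations.

Daskalakis and Pan [DP21] showed that, in the binary case, Chow-Liu reaches total variation error $\epsilon$ with probability $1-\gamma$ from $O(n\ln(n/\gamma)/\epsilon^2)$ samples. A lower bound of Koehler [Koe20] shows that the order $n\ln n/\epsilon^2$ is correct. The constant in their proof is unoptimized and very large, while their experiment at $n=100$ points to roughly $0.25$. This leaves the following question.

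> **Learning Problem:** What is the smallest $c$ for which $c\,n\ln n/\epsilon^2$ samples suffice to learn an arbitrary tree-structured model within distance $\epsilon$? Is it attained by an efficient learner that is *proper*, meaning that its output is tree-structured? Is it attained by Chow-Liu?

Below, $H$ is the Hellinger distance and the alphabet size $k\ge2$ is fixed.

**Theorem 1 (Main Theorem).** *For every $\delta\in(0,1]$ there are constants $R=R(\delta)$ and $C=C(\delta,k)$ such that the following holds for all $n\ge2$ and $\epsilon,\gamma\in(0,1]$. Given*
$$m\ \ge\ \frac{(\frac12+\delta)\,n\ln n+Cn\ln(2/\gamma)}{\epsilon^2}$$
*samples from any $n$-variable Bayesnet $P$ on an unknown tree, Algorithm 1 outputs a tree-structured Bayesnet $Q$ that, with probability at least $1-\gamma$, satisfies both $d_{\rm TV}(P,Q)\le\epsilon$ and $H(P,Q)\le\epsilon$. It uses $O(n^2m+n^4)$ operations on real numbers.*

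> **Algorithm 1: Chow-Liu with Promotions** (integer parameter $R\ge12$)
>
> 1. Set $L=R^2$, $\rho=n^{1/L}$ and $b=(1+8/R)\ln\rho$.
> 2. For every pair of nodes compute $G_{ij}=m\,\widehat I(X_i;X_j)$, where $\widehat I$ is the empirical mutual information.
> 3. For a *height function* $h:[n]\to\{0,\dots,L\}$, define $W^h_{ij}=G_{ij}+b\max\{h(i),h(j)\}$. Let $\Psi(h)$ be the maximum $W^h$-weight of a spanning tree.
> 4. Start from $h\equiv0$. While there are a node $v$ and a height $\ell>h(v)$ such that raising $h(v)$ to $\ell$ increases $\Psi(h)$ by at least $\rho^\ell$, make this *promotion*.
> 5. Let $\widehat T$ be a maximum spanning tree for the final weights $W^h$. Return the Bayesnet $Q=Q^{\widehat T}$ on $\widehat T$ with the rounded empirical conditionals of Section 2.2.

Theorem 1 follows from a stronger bound. It concerns the Rényi divergence $D_\alpha$ and adapts to the degrees of the true tree $T$ through
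$$\Lambda(T)=\sum_{\{i,j\}\in T}\ln\frac{n}{\max\{\deg_Ti,\ \deg_Tj\}}\ \le\ n\ln n .$$

**Theorem 2.** *Let $\alpha\in(0,1)$, $\delta\in(0,1]$ and $R\ge 12/(\delta(1-\alpha))$. There is $C=C(\alpha,\delta,R,k)$ such that, for all $n\ge2$, $m\ge1$, $\gamma\in(0,1]$ and every Bayesnet $P$ on a tree $T$, with probability at least $1-\gamma$,*
$$m\,D_\alpha(P\|Q)\ \le\ \Lambda(T)+\delta\,n\ln n+Cn\ln(2/\gamma).$$

**Sample Optimality.** The next theorem applies to all learners, including improper and inefficient ones.

**Theorem 3.** *Fix $c>0$ and $\eta\in(0,1)$, and let $m=\lfloor cn\ln n\rfloor$. For every learner and each item below, there are tree-structured models $P$ on which the stated bound holds with probability tending to $1$ as $n\to\infty$.*

1. *For any fixed $\kappa\in(0,1]$: $P$ is binary, $\Lambda(T)\le\kappa n\ln n$, and $H^2(P,Q)\ge1-e^{-\kappa/(2c)}-\eta$.*
2. *If $c\ge c_0(\eta)$: $P$ is binary and $d_{\rm TV}^2(P,Q)\ge(1-\eta)/(ec)$.*
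3. *If $c\ge c_0(\eta)$ and $k\ge3$: $P$ has alphabet size $k$ and $d_{\rm TV}^2(P,Q)\ge\frac{1-\eta}{2c}\cdot\frac{k-2}{k-1}$.*

Combine item 1 with Theorem 2 at $\alpha=\frac12$. For fixed $\epsilon,\gamma\in(0,1)$, the sample complexity of learning within Hellinger distance $\epsilon$ is then
$$(1+o(1))\,\frac{n\ln n}{2\ln\frac1{1-\epsilon^2}}.$$
On the subclass $\Lambda(T)\le\kappa n\ln n$ it is $\kappa$ times this. Algorithm 1 comes within any fixed factor greater than $1$ of these values, without knowing $\kappa$. Chow-Liu does not.

**Theorem 4.** *Fix $c,\eta>0$, let $m=\lfloor cn\ln n\rfloor$, and let $Q_{\rm CL}$ be the output of Chow-Liu, with ties broken by a fixed order on pairs. For every tree-structured $P$, we have $H^2(P,Q_{\rm CL})\le1-e^{-1/c}+\eta$ with probability tending to $1$. There are binary models $P$ on stars for which, with probability tending to $1$,*
$$H^2(P,Q_{\rm CL})\ge1-e^{-1/c}-\eta,\qquad d_{\rm TV}(P,Q_{\rm CL})\ge2\Phi\big(\sqrt{2/c}\big)-1-\eta,$$
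*where $\Phi$ is the standard normal distribution function.*

A star has $\Lambda(T)\le1$, so on these models Algorithm 1 beats Chow-Liu by an arbitrarily large factor. The worst-case coefficients of $n\ln n/\epsilon^2$, as $n\to\infty$ and then $\epsilon\to0$, are as follows.

| | Hellinger | Total variation |
|---|---|---|
| Every learner | $\ge1/2$ | $\ge\max\{\frac1e,\frac{k-2}{2(k-1)}\}$ |
| Algorithm 1, as $R\to\infty$ | $1/2$ | $\le1/2$ |
| Chow-Liu | $1$ | between $4/\pi$ and $2$ |

**Paper Roadmap.** Section 2 collects notation and two standard estimates. Section 3 proves Theorems 1 and 2. Sections 4 and 5 prove Theorems 3 and 4.

**Comparison to Earlier Work.** The closest result is [DP21]. The same order of samples had been attained in exponential time by Devroye, Mehrabian and Reddad [DMR20]. For KL error $\epsilon^2$, Bhattacharyya et al. [BGPV21] showed that Chow-Liu needs $\widetilde O(k^3n/\epsilon^2)$ samples. The later work [BGJSV24] obtained $\widetilde O(k^2n/\epsilon^2)$ with a mixture of trees as output. None of these identifies the leading constant, and we know of no work that does for this problem. We do not optimize the dependence on $k$, which affects only our lower-order term.

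Reweighting Chow-Liu in favor of high-degree nodes was proposed by Zhu, Liu and Sun [ZLS15], to express a prior belief that the tree has hubs. Our rule is different, and we prove that it improves the worst case over all trees. From [DP21] we borrow the plan of isolating a deterministic condition on the sample, though our condition and hierarchy differ from theirs. Other standard tools are credited where they are used.

## 2 Preliminaries

### 2.1 Notation and Distances

The samples are $x^{(1)},\dots,x^{(m)}$, and $\widehat P$ is their empirical distribution. The *column* of node $i$ is $(x_i^{(t)})_{t\le m}$. We write $\mathrm{LL}(Q)=\sum_t\ln Q(x^{(t)})$, and $G(S)=\sum_{e\in S}G_e$ for a tree $S$. Define
$$H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)},\qquad D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_xP(x)^\alpha Q(x)^{1-\alpha}.$$
We call $1-H^2$ the *affinity*.

The divergence $D_\alpha$ is nondecreasing in $\alpha\in(0,1)$ and is at most $\mathrm{KL}$. Also $D_{1/2}=-2\ln(1-H^2)\ge2H^2$. Gilardoni's form of Pinsker's inequality [vEH14, Theorem 31] states that $D_\alpha\ge2\alpha\,d_{\rm TV}^2$. Therefore
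$$D_\alpha\ge2\alpha\max\{d_{\rm TV}^2,H^2\}\qquad(\tfrac12\le\alpha<1).\tag{1}$$

### 2.2 Fitting a Bayesnet to a Given Tree

Let $\widehat P^S$ be the Bayesnet on a tree $S$ with the empirical edge marginals. It maximizes $\mathrm{LL}$ among Bayesnets on $S$, and $\mathrm{LL}(\widehat P^S)-G(S)$ does not depend on $S$ [CL68]. Since $P$ is a Bayesnet on $T$,
$$\mathrm{LL}(P)-\mathrm{LL}(\widehat P^S)\le G(T)-G(S).\tag{2}$$

The *rounded* model $Q^S$ is defined as follows. Root $S$ at node $1$, and regard the root as having a constant parent. For each node and each value of its parent, let $N_a$ count the samples with that parent value in which the node equals $a$. The corresponding conditional law of $Q^S$ is proportional to $M_a=(\lfloor\sqrt{N_a}\rfloor+1)^2$.

**Lemma 2.1.** $\ \mathrm{LL}(\widehat P^S)-\mathrm{LL}(Q^S)=m\,\mathrm{KL}(\widehat P^S\|Q^S)\le4k^2n$.

*Proof.* The log-ratio of the two models is a sum of functions of edges of $S$, on which $\widehat P^S$ and $\widehat P$ agree. This gives the equality.

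Consider one conditional law, with $N=\sum N_a$ and $M=\sum M_a$. Using $\ln x\le x-1$ twice, its contribution is
$$\sum_aN_a\ln\frac{N_a}{M_a}+N\ln\frac MN\ \le\ \sum_a\frac{(M_a-N_a)^2}{M_a}\ \le\ 4\sum_a\big(\sqrt{M_a}-\sqrt{N_a}\big)^2\le4k.$$
There are at most $kn$ conditional laws. ∎

The next lemma uses the classical passage from likelihood to Rényi divergence over a finite family, as in [BC91, Zha06].

**Lemma 2.2.** *Let $\mathcal F$ be a family of trees that does not depend on the sample, and let $r=\sqrt{\ln(8n^2k^2/\gamma)}$. With probability at least $1-\gamma/2$, every $S\in\mathcal F$ satisfies*
$$mD_\alpha(P\|Q^S)\le G(T)-G(S)+4k^2n+\frac{\ln|\mathcal F|+k^2n\ln(2r+2)+\ln(4/\gamma)}{1-\alpha}.$$

*Proof.* For $N\sim\mathrm{Bin}(m,p)$ we have $(\sqrt N-\sqrt{mp})^2\le m\,\mathrm{KL}(\mathrm{Ber}(N/m)\|\mathrm{Ber}(p))$. By the Chernoff bound, this exceeds $r^2$ with probability at most $2e^{-r^2}$. There are at most $n^2k^2$ counts involving one or two nodes. So with probability at least $1-\gamma/4$, each satisfies $|\sqrt N-\sqrt{\mathbb EN}|\le r$.

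On this event each rounded count takes one of at most $2r+2$ predetermined values. All $Q^S$ with $S\in\mathcal F$ then lie in a fixed set $\mathcal Q$ of size at most $|\mathcal F|(2r+2)^{k^2n}$.

For a fixed $Q'$,
$$\mathbb E\,e^{(1-\alpha)(\mathrm{LL}(Q')-\mathrm{LL}(P))}=e^{-(1-\alpha)mD_\alpha(P\|Q')}.$$
By Markov's inequality and a union bound, with probability at least $1-\gamma/4$ all $Q'\in\mathcal Q$ satisfy
$$mD_\alpha(P\|Q')\le \mathrm{LL}(P)-\mathrm{LL}(Q')+\frac{\ln(4|\mathcal Q|/\gamma)}{1-\alpha}.$$
Now apply (2) and Lemma 2.1. ∎

### 2.3 Empirical Conditional Mutual Information

Write $\xi(y,j\mid z)=m\,\widehat I(X_y;X_j\mid X_z)$. The chain rule for mutual information gives
$$G_{yj}\le\min\{G_{yz},G_{zj}\}+\xi(y,j\mid z).\tag{3}$$

We use a bound of Agrawal [Agr20, Theorem I.3]. If $\widehat p$ is the empirical law of $N$ independent draws from a law $p$ on $k$ points, then $\mathbb E\,e^{\theta N\,\mathrm{KL}(\widehat p\|p)}\le(1-\theta)^{-(k-1)}$ for $0\le\theta<1$.

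**Lemma 2.3.** *Suppose that, conditionally on a set of columns that includes those of $z$ and $j$, the entries $x_y^{(t)}$ are independent with laws $P_{y|z}(\cdot\mid x_z^{(t)})$. Then for $0<\theta<1$, the conditional probability that $\xi(y,j\mid z)\ge s$ is at most $(1-\theta)^{-k^3}e^{-\theta s}$.*

*Proof.* The quantity $\xi(y,j\mid z)$ is the sum over samples of $\ln(\widehat P_{y|zj}/\widehat P_{y|z})$. Replacing the maximum likelihood estimate $\widehat P_{y|z}$ by $P_{y|z}$ can only increase it. The result is a sum of at most $k^2$ conditionally independent terms of the form $N\,\mathrm{KL}(\widehat p\|p)$, one for each value of $(X_z,X_j)$. Apply Agrawal's bound and Markov's inequality. ∎

## 3 The Upper Bound

Throughout this section, $h$ is the final height function of Algorithm 1. Note that $bL=(1+8/R)\ln n\le2\ln n$.

### 3.1 Outline of the Proof

Lemma 2.2 has two main terms: the likelihood deficit $G(T)-G(S)$ and the selection cost $\ln|\mathcal F|/(1-\alpha)$. Chow-Liu has no deficit, but at $\alpha=\frac12$ it pays $2n\ln n$ for selecting among all trees. We accept a deficit of about $n\ln n$ in exchange for removing almost all of the selection cost.

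**Comparing with ideal heights.** Suppose the nodes that cut $T$ into small pieces were given large heights. If such a node $z$ lies between $y$ and $j$, then by (3) the detour $y$–$z$–$j$ beats the edge $\{y,j\}$ unless $\xi(y,j\mid z)$ is unusually large. The algorithm need not find these nodes. Submodularity shows that few of its edges would be beaten if they were promoted.

**Handling data-dependent promotions.** A node $j$ may be promoted because of noise, and that noise may be shared by many other nodes. We therefore prove a statement about all $j$ at once. If $j$ has height $d$, nearly all nodes that can attach to it lie in polylogarithmically many pieces of $T$, each of size at most $\rho^{d+R+1}$. Listing these pieces is cheap, and it confines $\widehat T$ to a sparse graph.

### 3.2 The Detailed Proof

#### 3.2.1 Lemmas on Promotions

For a height function $g$, let $\mathrm{cost}(g)=\sum_{v:\,g(v)\ge1}\rho^{g(v)}$, and let $h\vee g$ be the pointwise maximum. Let $E_s(g)=\{e:W_e^g>s\}$, and let $\mathrm{rk}(E)$ be the size of a largest forest in $E$. By Kruskal's algorithm,
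$$\Psi(g)=\int_0^\infty\mathrm{rk}(E_s(g))\,ds.\tag{4}$$

**Lemma 3.1.** *We have $\mathrm{cost}(h)\le2n\ln n$. For every height function $g$, $\ \Psi(h\vee g)\le\Psi(h)+\mathrm{cost}(g)$.*

*Proof.* The last promotion of $v$ gained at least $\rho^{h(v)}$. All gains together equal $\Psi(h)-\Psi(0)\le nbL$. This proves the first claim.

The second is the usual submodularity argument for greedy algorithms [NWF78]. Let $h_v$ be $h$ with its value at $v$ raised to $\max\{h(v),g(v)\}$. Then $E_s(h\vee g)=\bigcup_vE_s(h_v)$, and each $E_s(h_v)$ contains $E_s(h)$. Submodularity of rank and (4) give
$$\Psi(h\vee g)-\Psi(h)\le\sum_v\big(\Psi(h_v)-\Psi(h)\big).$$
The term of $v$ vanishes if $g(v)\le h(v)$. Otherwise it is less than $\rho^{g(v)}$, because the algorithm has stopped. ∎

**Lemma 3.2.** $\ G(T)-G(\widehat T)\le\Lambda(T)+\frac9R\,n\ln n+2n$.

*Proof.* Take $g(v)=\lfloor\log_\rho\deg_Tv\rfloor$, which has cost at most $2n$. By Lemma 3.1,
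$$G(\widehat T)+(n-1)bL\ \ge\ \Psi(h)\ \ge\ G(T)+b\sum_{\{i,j\}\in T}\max\{g(i),g(j)\}-2n.$$
Hence $G(T)-G(\widehat T)\le(1+8/R)\Lambda(T)+bn+2n$. Finally, $\Lambda(T)\le n\ln n$ and $b\le(\ln n)/R$. ∎

Call an edge $e\in\widehat T$ *$g$-bypassed* if its endpoints are joined by a path whose edges all have $W^{h\vee g}$-weight greater than $W^h_e+b$.

**Lemma 3.3.** *At most $\mathrm{cost}(g)/b$ edges of $\widehat T$ are $g$-bypassed.*

*Proof.* For $s\ge0$, let $F_s$ consist of the edges of $\widehat T$ with $W_e^h>s$, together with the bypassed edges with $W^h_e\le s\le W^h_e+b$. This is a forest, and the endpoints of each of its edges are connected in $E_s(h\vee g)$. So $|F_s|\le\mathrm{rk}(E_s(h\vee g))$. Integrating over $s$ gives
$$\Psi(h)+b\cdot\#\{\text{bypassed edges}\}\le\Psi(h\vee g).$$
Apply Lemma 3.1. ∎

#### 3.2.2 Hierarchies and Structural Results for $T$ vs. $\widehat T$

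Set $\theta=(R+4)/(R+8)$ and $C_0=(1-\theta)^{-k^3}$. In this subsection $n\ge n_0(R,k)$ is large, and in particular $\rho\ge C_0\ge2$. The notation $\widetilde O$ hides constants and powers of $\ln n$ that depend only on $R$ and $k$.

We use a standard separator construction. Root $T$ and fix $\ell\in\{1,\dots,L\}$. Repeatedly select a deepest node whose remaining subtree has at least $\rho^\ell$ nodes, and delete that subtree. At most $n/\rho^\ell$ nodes are selected, and removing them from $T$ leaves components of size less than $\rho^\ell$.

Let $U_\ell$ be the set of nodes selected at some level $\ge\ell$, and let $U_{L+1}=\emptyset$. From now on, $g(v)$ is the largest $\ell$ with $v\in U_\ell$, or $0$ if there is none. Then
$$|U_\ell|\le2n/\rho^\ell,\qquad\mathrm{cost}(g)\le Ln.$$

**Definition 3.4 (Blocks).** For $1\le\ell\le L+1$, an *$\ell$-block* is a component of $T-U_\ell$. Blocks are nested, an $\ell$-block has fewer than $\rho^\ell$ nodes, and $[n]$ is the only $(L+1)$-block. For $y\notin U_1$, let $B_\ell(y)$ be the $\ell$-block containing $y$.

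- A pair $(y,j)$ is a *border pair* if $y$ lies in a block $B$ such that $j\notin B$ and $j$ has a $T$-neighbor in $B$.
- A block $B$ is *remote* from $j$ if it contains neither $j$ nor a $T$-neighbor of $j$. Its *gate* is then the first node outside $B$ on the $T$-path from $B$ to $j$. The gate $z$ of a remote $\ell$-block satisfies $z\ne j$ and $g(z)\ge\ell$.
- For a remote $\ell$-block $B$ with gate $z$, and an integer $d\ge0$, let
$$N_{j,d}(B)=\#\{y\in B:\ \xi(y,j\mid z)\ge b(\ell-d-1)\}.$$

There are at most $3Ln$ border pairs. To see this, root $T$. An outside neighbor of an $\ell$-block is either the parent of its top node, or a node of $U_\ell$ whose parent lies in the block. So level $\ell$ contributes at most $n+|U_\ell|\rho^\ell\le3n$ pairs.

**Definition 3.5 (Regularity).** The sample is *regular* if both conditions below hold.

**(a)** For every node $j$, every $d\ge1$, every $\ell$ with $d+R+1\le\ell\le L$, and every $(\ell+1)$-block $B'$,
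$$\sum_B\min\{N_{j,d}(B),\ \rho^{d-1}\}\le3\rho^{d-1}\ln n,$$
where $B$ ranges over the $\ell$-blocks in $B'$ that are remote from $j$.

**(b)** We have $\sum_j\sum_{\ell=R+1}^L\sum_BN_{j,0}(B)\le n/\rho$. Here $B$ ranges over the $\ell$-blocks that are remote from $j$ and lie in an $(\ell+1)$-block containing $j$.

**Lemma 3.6.** *The sample is regular with probability at least $1-C_1/\rho$, where $C_1=C_1(R,k)$.*

*Proof.* Fix $j$, $d\ge0$, $\ell\in[d+R+1,L]$ and an $(\ell+1)$-block $B'$. Root $T$ at $j$. List the remote $\ell$-blocks in $B'$ as $A_1,A_2,\dots$, in nondecreasing order of the depth of their top nodes. The gate of $A_i$ is the parent of its top node. Let $\Delta_i$ consist of that top node and all its descendants.

No earlier block meets $\Delta_i$. Such a block is connected and has a top node that is no deeper, so it would have to contain the top node of $A_i$. The gates of $A_1,\dots,A_i$ and the root $j$ are too shallow to lie in $\Delta_i$. Hence the earlier counts $N_{j,d}(A_{i'})$, $i'<i$, are determined by the columns outside $\Delta_i$.

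Condition on those columns. By the Markov property of $P$, Lemma 2.3 applies to each $y\in A_i$, with $z$ the gate. Since $\theta b=(1+4/R)\ln\rho$ and $\ell-d-1\ge R$, the conditional mean of $N_{j,d}(A_i)$ is at most
$$\mu_i:=C_0|A_i|\,\rho^{-(\ell-d+3)},\qquad\text{and}\qquad\sum_i\mu_i\le C_0\rho^{d-2}.\tag{5}$$
The second bound uses $|B'|\le\rho^{\ell+1}$.

Let $V_i=\min\{N_{j,d}(A_i)/\rho^{d-1},1\}$. Since $e^v\le1+(e-1)v$ on $[0,1]$, successive conditioning gives
$$\mathbb E\,e^{\sum_iV_i}\le e^{(e-1)C_0/\rho}\le6.$$
So $\sum_iV_i>3\ln n$ has probability at most $6n^{-3}$. There are at most $L^2n^2$ choices of $(j,d,\ell,B')$, so (a) fails with probability at most $6L^2/n$.

By (5) with $d=0$, the sum in (b) has mean at most $nLC_0\rho^{-2}$. So (b) fails with probability at most $LC_0/\rho$. ∎

The following lemma is the main structural step.

**Lemma 3.7.** *There is a family $\mathcal F$ of trees, depending only on $T$ and $R$, such that $\ln|\mathcal F|\le\frac2R\,n\ln n$ and $\widehat T\in\mathcal F$ whenever the sample is regular.*

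*Proof.* **Step 1: the family.** A *catalogue* is a set of at most $2L^2n/\ln n$ entries $(j,B)$, where $j$ is a node and $B$ is a block or a single node. Its *graph* consists of:

- all border pairs;
- all pairs inside a common $(R+1)$-block;
- all pairs $\{y,j\}$ such that $y\in B$ for some entry $(j,B)$.

Let $\mathcal F$ contain every spanning tree of every catalogue graph that has at most $n\rho^{R+2}$ edges.

There are fewer than $n^3$ possible entries, hence at most $e^{6L^2n}$ catalogues. A graph with at most $n\rho^{R+2}$ edges has at most $(2e\rho^{R+2})^n$ sets of $n-1$ edges. So for large $n$,
$$\ln|\mathcal F|\le(R+3)\,n\ln\rho\le\tfrac2R\,n\ln n.$$
It remains to build such a catalogue for $\widehat T$. Any single edge can be covered by an entry of its own, and we then say that it is *listed*.

**Step 2: exceptional edges.** List the $g$-bypassed edges. By Lemma 3.3 there are at most $Ln/b\le L^2n/\ln n$ of them.

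The set $V=U_1\cup\{v:h(v)\ge1\}$ has size $\widetilde O(n/\rho)$ by Lemma 3.1. List the edges of $\widehat T$ inside $V$. They form a forest, so there are at most $|V|$.

Every other edge can be written $\{y,j\}$ with $y\notin V$. Border pairs are already covered, so assume that $(y,j)$ is not one. Call such an edge *ordinary*, and put $d=h(j)$. We claim:

$(\ast)$ If $j\notin B_\ell(y)$, then $B_\ell(y)$ is remote from $j$, and $y$ is counted in $N_{j,d}(B_\ell(y))$.

The block is remote because $(y,j)$ is not a border pair. Let $z$ be its gate. We have $W^h_{yj}=G_{yj}+bd$, and the path $y$–$z$–$j$ does not bypass this edge. Hence
$$\min\{G_{yz},G_{zj}\}+b\ell\le G_{yj}+b(d+1).$$
By (3), $\xi(y,j\mid z)\ge b(\ell-d-1)$, which proves $(\ast)$.

**Step 3: ordinary edges with $d=0$.** If $j\in B_{R+1}(y)$, the edge is already covered. Otherwise take the largest $\ell$ with $j\notin B_\ell(y)$. Then $R+1\le\ell\le L$ and $j\in B_{\ell+1}(y)$. By $(\ast)$, the pair contributes to the sum in (b). So there are at most $n/\rho$ such edges, and we list them.

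**Step 4: ordinary edges with $d\ge1$.** Fix $j$ with $h(j)=d\ge1$. Let $\ell_0=\min\{d+R+1,L+1\}$ and $u=3\ln n$.

Mark the $(L+1)$-block. Then, for $\ell=L,L-1,\dots,\ell_0$, mark an $\ell$-block $B$ inside a marked $(\ell+1)$-block in either of two cases:

- $B$ contains $j$;
- $B$ is remote from $j$ and $N_{j,d}(B)\ge\rho^{d-1}$.

By (a), a marked block contains at most $u+1$ marked blocks of the next lower level. So each level has at most $(u+1)^L$ marked blocks. Add the entry $(j,B)$ for every marked $\ell_0$-block $B$.

Suppose an ordinary edge $\{y,j\}$ is still uncovered. Take the largest $\ell\ge\ell_0$ for which $B_\ell(y)$ is unmarked. This block lies in a marked $(\ell+1)$-block, so it does not contain $j$. By $(\ast)$ it is remote and its count includes $y$. That count is below $\rho^{d-1}$, because the block is unmarked.

By (a), the counts below $\rho^{d-1}$ inside one marked block sum to at most $u\rho^{d-1}$. Thus at most $L(u+1)^Lu\rho^{d-1}$ ordinary edges at $j$ are uncovered. List them.

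**Step 5: counting.** Since $\mathrm{cost}(h)\le2n\ln n$, Step 4 creates $\widetilde O(n/\rho)$ entries in total. The whole catalogue therefore has at most
$$L^2n/\ln n+\widetilde O(n/\rho)\le2L^2n/\ln n$$
entries. The block entries of $j$ contribute at most $(u+1)^L\rho^{h(j)+R+1}$ edges to the graph. Summing over $j$ and adding the other pairs, the graph has $\widetilde O(n\rho^{R+1})\le n\rho^{R+2}$ edges. It contains $\widehat T$. ∎

#### 3.2.3 Bounding the Distance between $P$ and $Q$

**Proof of Theorem 2.** Suppose first that $n\ge n_0$ and $C_1/\rho\le\gamma/2$. Apply Lemma 2.2 to the family of Lemma 3.7, and use Lemmas 3.2 and 3.6. With probability at least $1-\gamma$,
$$mD_\alpha(P\|Q)\le\Lambda(T)+\Big(\frac9R+\frac2{R(1-\alpha)}\Big)n\ln n+O\big(n\ln\ln(3n)+n\ln(2/\gamma)\big).$$
The coefficient in parentheses is at most $11\delta/12$. The term in $n\ln\ln(3n)$ is at most $\frac\delta{12}n\ln n+O(n)$. The claim follows.

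Otherwise, either $n<n_0$ or $\ln n<L\ln(2C_1/\gamma)$. In both cases $n\ln n=O(n\ln(2/\gamma))$. The claim then follows from Lemma 3.2 and from Lemma 2.2 applied to all $n^{n-2}$ trees. ∎

**Proof of Theorem 1.** Apply Theorem 2 with $\delta/2$ in place of $\delta$ and with $\alpha=1/(1+\delta/2)$. Then use (1) and the inequality $(1+\delta/2)^2/2\le\frac12+\delta$.

Computing all $G_{ij}$ takes $O(n^2m)$ operations. There are at most $nL$ promotions. Each search for a promotion takes at most $nL$ spanning tree computations, each of cost $O(n^2)$. ∎

## 4 Lower Bounds for All Learners

In this section and the next, $m=\lfloor cn\ln n\rfloor$ and limits are taken as $n\to\infty$. Symbols local to Section 3 are reused.

### 4.1 A Reduction to Posterior Draws

Let $\pi$ be drawn from a prior, and let the sample come from $P_\pi$. Let $\pi_1,\pi_2,\dots$ be conditionally independent draws from the posterior. Then $(\pi_1,\pi_2)$ has the same law as $(\pi,\pi_2)$.

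**Lemma 4.1.** *Let $0\le v<u\le1$, and associate a $\{0,1\}$-valued function $Z_\pi(x)$ with each $\pi$. Suppose that, for every fixed $r$, the law of $(Z_{\pi_1},\dots,Z_{\pi_r})$ under $x\sim P_{\pi_1}$ converges in probability to $\mathrm{Ber}(u)\otimes\mathrm{Ber}(v)^{\otimes(r-1)}$. Then for every learner and every $\zeta>0$, with probability tending to $1$ there is an event $E$ with*
$$P_\pi(E)\ge u-\zeta,\qquad Q(E)\le v+\zeta.$$

*Proof.* Say that $Q$ is *separated* from $\pi$ if such an event exists. Choose $r$ so large that, under the limit law, the average of the coordinates exceeds $v+\zeta$ with probability less than $\zeta/2$. Let
$$E_i=\Big\{Z_{\pi_i}=1,\ \ \tfrac1r\textstyle\sum_lZ_{\pi_l}\le v+\zeta\Big\}.$$
By exchangeability, with probability tending to $1$ we have $P_{\pi_i}(E_i)\ge u-\zeta$ for all $i$. Pointwise, $\sum_i\mathbf 1_{E_i}\le r(v+\zeta)$. So on that event every $Q$ is separated from some $\pi_i$.

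Let $s$ be the conditional probability, given the sample and $Q$, that $Q$ is not separated from $\pi$. We have shown that $\mathbb Es^r\to0$. Hence $\mathbb Es\to0$. ∎

Averaging over the prior gives a fixed $\pi$ with the same conclusion. It may be chosen within any set whose prior probability tends to $1$.

### 4.2 The Binary Case

**Proof of Theorem 3, items 1 and 2.** Fix $\kappa\in(0,1]$ and $0\le\mu<\lambda$ such that $cK<\kappa$, where
$$K=\mu\ln(\mu/\lambda)-\mu+\lambda.$$

*The models.* Take $N=\lceil n^\kappa/\ln^2n\rceil$ independent $\mathrm{Ber}(p)$ *hubs*, with $p=N^{-1/2}$. Join them by a path of edges that carry no dependence. Each remaining node $y$ is a leaf whose parent $\pi(y)$ is an independent uniform hub. A leaf equals $1$ with probability $\lambda/(np)$ if its parent is $0$, and with probability $\mu/(np)$ if its parent is $1$.

Call $\pi$ *balanced* if every hub has between $n/(2N)$ and $2n/N$ leaves. By the Chernoff bound, this has probability tending to $1$. For balanced $\pi$ and large $n$,
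$$\Lambda(T)\le n\ln(2N)+N\ln n\le\kappa n\ln n.$$

*Posterior draws rarely agree.* This step is the strong converse argument from channel coding [Wol57]. Fix a leaf $y$. Under a reference law, let its column be drawn from its marginal, independently of the hub columns. Let $\Gamma_a$ be the likelihood ratio of these columns under $\pi(y)=a$, against the reference law.

The variable $\ln\Gamma_{\pi(y)}$ is a sum of $m$ i.i.d. terms. Up to factors $1+o(1)$, one term is distributed as follows. The first column is absent if $\mu=0$.

| (parent, leaf) | $(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| probability | $\mu/n$ | $p$ | $\lambda/(np)$ | $1$ |
| value | $\ln(\mu/\lambda)$ | $(\lambda-\mu)/(np)$ | $p(\lambda-\mu)/\lambda$ | $-(\lambda-\mu)/n$ |

Its mean is $(K+o(1))/n$ and its second moment is $O(1/n)$. Fix $\omega\in(cK,\kappa)$. By Chebyshev's inequality, $\Gamma_{\pi(y)}\le n^\omega$ with probability tending to $1$.

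Given the hub columns, the pairs (parent, column) of different leaves are independent. So the posterior probabilities $w_a$ of $\pi(y)=a$ depend only on the hub columns and column $y$. Therefore
$$\Pr[\pi_2(y)=\pi(y)]\le o(1)+\frac1N\sum_a\mathbb E_{\rm ref}\big[\Gamma_a\mathbf 1\{\Gamma_a\le n^\omega\}\,w_a\big]\le o(1)+\frac{n^\omega}N=o(1).$$
Thus two posterior draws agree on $o(n)$ leaves, in probability.

*The limit law.* Let $Z_\pi(x)=1$ if no leaf has $x_y=x_{\pi(y)}=1$, and $Z_\pi(x)=0$ otherwise. Fix balanced $\pi_1,\dots,\pi_r$ that pairwise agree on $o(n)$ leaves. Draw $x\sim P_{\pi_1}$ and put $A_i=\{y:x_{\pi_i(y)}=1\}$.

The size of $A_i$ has mean $(1+o(1))np$ and variance at most $2pn^2/N=o(n^2p^2)$. For $i\ne l$, we have $\mathbb E|A_i\cap A_l|\le np^2+o(np)=o(np)$.

Given the hubs, the leaves are independent, and each equals $1$ with probability at most $\lambda/(np)$. So with probability $1-o(1)$, all leaves in the overlaps are $0$. The numbers of ones in the remaining, disjoint parts converge to independent Poisson variables with means $\mu,\lambda,\dots,\lambda$. Hence Lemma 4.1 applies with $u=e^{-\mu}$ and $v=e^{-\lambda}$.

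*Item 1.* Take $\mu=0$, so that $K=\lambda$. The affinity of $P_\pi$ and $Q$ is at most
$$\sqrt{Q(E)}+\sqrt{P_\pi(E^c)}\le\sqrt{e^{-\lambda}+\zeta}+\sqrt\zeta.$$
Take $\lambda$ just below $\kappa/c$ and $\zeta$ small.

*Item 2.* Take $\kappa=1$, $\lambda=\frac12$ and $\mu=\frac12-t$, where $t^2=(1-\eta/2)/c$. Then $K=t^2(1+O(t))$, so $cK<1$ for large $c$. We obtain
$$d_{\rm TV}(P_\pi,Q)\ge u-v-2\zeta\ge te^{-1/2}-2\zeta.$$
Take $\zeta$ small. ∎

### 4.3 Larger Alphabets

**Proof of Theorem 3, item 3.** Put $u=\frac{1+t}2$ and $v=\frac{1-t}2$, where $t^2=\frac{1-\eta/2}{2c}\cdot\frac{k-2}{k-1}$. Then $K:=\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))=2t^2(1+O(t^2))$. So $\omega:=cK\frac{k-1}{k-2}<1$ for large $c$.

*The models.* Take a path with $N=\lfloor n/(k-1)\rfloor$ nodes. Call two symbols "before" and "after". A *slot* consists of a position on the path and one of the other $k-2$ symbols, so there are $M=(k-2)N$ slots.

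One uniformly random slot is *active*. Its position shows its symbol, earlier positions show "before", and later positions show "after". This is a Markov chain along the path.

Let $\pi$ be a uniform bijection from the slots to $M$ further nodes, the leaves. Leaf $\pi(\sigma)$ is attached to the position of $\sigma$. It is $\mathrm{Ber}(u)$ when $\sigma$ is active and $\mathrm{Ber}(v)$ otherwise. Leftover nodes are constant.

Let $Z_\pi$ be the value of the leaf matched to the active slot. If posterior draws pairwise agree on $o(M)$ slots, then $Z_{\pi_1},\dots,Z_{\pi_r}$ read distinct leaves with probability $1-o(1)$. Lemma 4.1 then gives $d_{\rm TV}(P_\pi,Q)\ge t-2\zeta$, as required.

*Posterior draws rarely agree.* This is a planted matching threshold of the kind studied in [DCK23]. We give a direct proof.

Let $\Gamma_{\sigma y}$ be the likelihood ratio of $\mathrm{Ber}(u)$ to $\mathrm{Ber}(v)$ on those entries of column $y$ where $\sigma$ is active. The posterior of $\pi'$ is proportional to $\Gamma(\pi')=\prod_\sigma\Gamma_{\sigma\pi'(\sigma)}$. The following three facts hold with probability tending to $1$.

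- We have $\sum_{\pi'}\Gamma(\pi')\ge e^{-M}M!$. Indeed, the average of the $\Gamma(\pi')$ is the density of the sample with respect to the law in which all leaves are $\mathrm{Ber}(v)$. It is below $e^{-M}$ with probability at most $e^{-M}$.
- We have $\sum_\sigma|\ln\Gamma_{\sigma\pi(\sigma)}-\omega\ln n|=o(n\ln n)$. Indeed, each logarithm has mean $(\omega+o(1))\ln n$ and variance $O(\ln n)$.
- For every set $F$ of slots, $\sum_{\pi'}\prod_{\sigma\notin F}\Gamma_{\sigma\pi'(\sigma)}\le3^M(M-|F|)!$, where $\pi'$ ranges over the bijections that agree with $\pi$ exactly on $F$. Indeed, given $\pi$ and the active slots, the factors in each product are independent with mean $1$. Apply Markov's inequality and a union bound over the $2^M$ sets.

Since $(M-|F|)!/M!\le1/|F|!$, the posterior probability of agreeing with $\pi$ exactly on $F$ is at most
$$e^{\omega|F|\ln n+o(n\ln n)}/|F|!\,.$$
If $|F|$ is at least a fixed fraction of $M$, this is $e^{-\Omega(n\ln n)}$, because $\omega<1$. Summing over all such $F$ finishes the proof. ∎

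## 5 The Constant of the Chow-Liu Algorithm

**Proof of Theorem 4.** *Upper bound.* The Chow-Liu tree $S$ satisfies $G(S)\ge G(T)$. Apply Lemma 2.2 to all trees, with $\alpha=\frac12$ and $\gamma=1/n$. It gives $D_{1/2}(P\|Q^S)\le2/c+o(1)$, that is, $H^2(P,Q^S)\le1-e^{-1/c}+o(1)$. By Lemma 2.1, $H(Q_{\rm CL},Q^S)=o(1)$. The triangle inequality gives the bound.

*The hard model.* Fix $p\in(0,\frac1{100})$. Put $\tau=(\ln n)/m$ and
$$\beta=\sqrt{2(1-2p)\tau/p}\ \ge\ 14\sqrt\tau.$$
The center $X_0$ of the star is uniform on $\{\pm1\}$. There are $\lceil n/\ln n\rceil$ *copies*, each equal to $X_0$ flipped with probability $p$. The center and the copies form the *core*. The remaining nodes $y$ are *weak*, with $\mathbb E[X_y\mid X_0]=\beta X_0$.

*The shape of the output.* Let $\widehat a_i$ and $\widehat a_{ij}$ be the empirical means of $X_i$ and $X_iX_j$. By Hoeffding's inequality, with probability tending to $1$ they are all within $3\sqrt\tau$ of their expectations. On this event:

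- pairs within the core have $\widehat I=\Omega(1)$;
- pairs containing a weak node have $\widehat I=\widehat a_{ij}^2/2+O(\tau^{3/2})$, by Taylor expansion;
- weak–core pairs have $\widehat a_{ij}\ge10\sqrt\tau$, while weak–weak pairs have $|\widehat a_{ij}|\le4\sqrt\tau$.

So Kruskal's algorithm first spans the core. It then attaches each weak node $y$, as a leaf, to a core node $\pi(y)$ with $\widehat a_{y\pi(y)}\ge\max_{j\in\rm core}\widehat a_{yj}-O(\tau)$.

*Most weak nodes attach to copies.* For fixed $y$, we have $\widehat a_{y0}=\beta+o(\sqrt\tau)$ and $\widehat a_y=o(\sqrt\tau)$ in probability. Given columns $0$ and $y$, the variables $\widehat a_{yj}$ are independent over the copies $j$. Each has mean $(1-2p)\widehat a_{y0}$ and variance $4p(1-p)/m$.

We use Kolmogorov's exponential bounds [Pet75, Chapter X]. A sum of $m$ independent, uniformly bounded variables with total variance $\Theta(m)$ exceeds its mean by $s$ standard deviations with probability $e^{-(1+o(1))s^2/2}$, provided $s\to\infty$ and $s=o(\sqrt m)$.

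Take $s^2=2\frac{1-3p/2}{1-p}\ln n$. Since there are $n^{1-o(1)}$ copies, with probability tending to $1$ one of them exceeds its mean by $\sqrt{8p(1-3p/2)\tau}$. On the other hand, $2p\beta=\sqrt{8p(1-2p)\tau}$. Hence, with probability tending to $1$, $\pi(y)$ is a copy and $\widehat a_{y\pi(y)}\ge\beta+\Omega(\sqrt\tau)$. It follows that, for both $w=\pm1$,
$$w\,\mathbb E_{Q_{\rm CL}}[X_y\mid X_{\pi(y)}=w]=\frac{\widehat a_{y\pi(y)}+w\widehat a_y}{1+w\widehat a_{\pi(y)}}\ge\beta.\tag{6}$$
Call $y$ *misplaced* if $\pi(y)$ is a copy, $\widehat a_{y\pi(y)}\ge\beta$, and (6) holds. In probability, $(1-o(1))n$ nodes are misplaced.

*Misplaced nodes rarely share a parent.* The best core neighbor of $y$ depends only on the core columns and column $y$. Condition on these columns, with the core satisfying the Hoeffding bounds. For another weak node $y'$ and any copy $j$, the variable $\widehat a_{y'j}$ has mean $(1-2p+o(1))\beta$ and variance at most $1/m$. It reaches $\beta$ with probability $O(1/\ln n)$. So if $n_j$ counts the misplaced nodes attached to $j$, then $\sum_jn_j^2=o(n^2)$ in probability.

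*The distances.* Fix a sample with these properties. For a configuration $x$ of the core, let $J(x)$ be the set of misplaced $y$ with $x_{\pi(y)}\ne x_0$. Under $P$, its size has mean $(1-o(1))pn$ and variance $o(n^2)$. So there is a set $\mathcal G$ of core configurations, with $P(\mathcal G)\to1$, on which $|J|=(1+o(1))pn$.

Given $x\in\mathcal G$, the variables $x_0X_y$ for $y\in J$ are independent under both models. Their means equal $\beta$ under $P$, and by (6) they are at most $-\beta$ under $Q_{\rm CL}$. Each has affinity at most $\sqrt{1-\beta^2}$. Put $\sigma^2=\lim pn\beta^2=2(1-2p)/c$. Then
$$1-H^2(P,Q_{\rm CL})\le\sqrt{P(\mathcal G^c)}+(1-\beta^2)^{(1+o(1))pn/2}\longrightarrow e^{-\sigma^2/2}.$$

Finally, consider the event that the core lies in $\mathcal G$ and $\sum_{y\in J}x_0X_y>0$. By the central limit theorem, its probability is $\Phi(\sigma)+o(1)$ under $P$ and at most $\Phi(-\sigma)+o(1)$ under $Q_{\rm CL}$. Taking $p$ small proves both lower bounds. ∎

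## 6 Conclusion and Future Work

We have determined, up to a factor $1+o(1)$, the sample complexity of learning tree-structured models over a fixed alphabet in Hellinger distance. Neither properness nor polynomial running time changes the leading constant, whereas using Chow-Liu doubles it.

Two limitations remain. First, we have not determined the total variation constant for the binary alphabet: it lies between $1/e$ and $1/2$. Second, our lower-order term has a large constant, so the sharp bounds take effect only for very large $n$. It would be useful to know whether promotions also help at moderate dimensions.
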